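# Subsets of cut loci and the converse of Alexandrov's theorem for distance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\delta_K^\phi$ be the distance function from a closed set $K\subseteq\mathbf R^n$ with respect to a uniformly convex $\mathscr C^2$ norm $\phi$. We ask which sets can be placed, by a suitable choice of $K$, inside the cut locus, or inside the larger set where $\delta_K^\phi$ is not pointwise twice differentiable. We prove that every bounded set of $\mathscr H^{n-1}$ measure zero lies in the cut locus of a convex $\mathscr C^{1,1}$ hypersurface. The condition on the measure is optimal: there are hypersurfaces, of class $\mathscr C^{1,\alpha}$ for all $\alpha<1$, on which every distance function is twice differentiable at almost every point outside $K$.

We also prove that the set where a distance function is not twice differentiable is tube-null, and that on a positively curved $\mathscr C^2$ hypersurface its differentiability implies its twice differentiability almost everywhere.

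## 1 Introduction

Notation is explained in Section 2.1.

Let $n\ge2$, let $K\subseteq\mathbf R^n$ be closed and non-empty, and let $\phi$ be a uniformly convex norm of class $\mathscr C^2$ away from the origin. The *distance function* and the multivalued *nearest point projection* are
$$\delta_K^\phi(x)=\min\{\phi(x-a):a\in K\},\qquad \xi_K^\phi(x)=K\cap\{a:\phi(x-a)=\delta_K^\phi(x)\}.$$
The *unit normal bundle* $N^\phi(K)$ consists of the pairs $(a,\eta)$ with $a\in K$, $\phi(\eta)=1$ and $\delta_K^\phi(a+t\eta)=t$ for some $t>0$. The supremum of these $t$ is the *reach* $r_K^\phi(a,\eta)$. The normal rays end in the *cut locus*
$$\operatorname{Cut}^\phi(K)=\{a+r_K^\phi(a,\eta)\eta:(a,\eta)\in N^\phi(K),\ r_K^\phi(a,\eta)<\infty\}.$$
Write $\Sigma^\phi(K)$ for the set of points outside $K$ where $\delta_K^\phi$ is not differentiable, and $\Sigma_2^\phi(K)$ for the set of points outside $K$ where it is not pointwise twice differentiable. Then
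$$\Sigma^\phi(K)\subseteq\operatorname{Cut}^\phi(K)\subseteq\Sigma_2^\phi(K);$$
see [KS23, 1.5, 4.1]. The smallest of these sets is well understood, because $\delta_K^\phi$ is locally semiconcave outside $K$.

**1.1 Theorem** ([Zaj79], [Alb94]). *Countably many $\mathscr C^2$ hypersurfaces cover $\mathscr H^{n-1}$ almost all of $\Sigma^\phi(K)$.*

Finer statements are proved in [MT22]. Conversely, every $\mathscr C^{1,1}$ graph over a cube lies in some $\Sigma^\phi(K)$; see 6.4. For the two larger sets the basic facts are Alexandrov's theorem and its refinement by Kolasiński and Santilli.

**1.2 Theorem** ([KS23, 1.2, 1.5]). *One has $\mathscr L^n(\Sigma_2^\phi(K))=0$. Moreover, the segment $\{a+t\eta:0<t<r_K^\phi(a,\eta)\}$ misses $\Sigma_2^\phi(K)$ for $\mathscr H^{n-1}$ almost every $(a,\eta)\in N^\phi(K)$.*

That the Euclidean cut locus has measure zero was shown earlier in [Fre97] for the plane and in [CFGH02] in general. For smooth data it has locally finite $\mathscr H^{n-1}$ measure [IT01], [LN05]. Without smoothness it can be much larger. Bishop and Hakobyan [BH08] constructed a planar cut locus of dimension $2$. Rivière [Riv07] proved that the cut locus of the boundary of a typical convex body has dimension $n$. Santilli [San21] found convex $\mathscr C^{1,1}$ hypersurfaces whose cut locus is somewhere dense.

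These results do not decide whether a set given in advance lies in a cut locus, and we have found no treatment of the following question.

*How small must a set be in order to lie in $\operatorname{Cut}^\phi(K)$, or in $\Sigma_2^\phi(K)$, for some closed set $K$?*

For general semiconcave functions Alexandrov's theorem has a converse: twice differentiability can fail on any bounded Lebesgue null set (see 4.4). For distance functions we show that the critical measure is $\mathscr H^{n-1}$.

### 1.1 The main results

**1.3 Theorem** (Null sets lie in cut loci). *Suppose $A\subseteq\mathbf R^n$, $\mathscr H^{n-1}(A)=0$, $C_0$ is a convex body and $\varepsilon>0$. Then there is a convex body $C$, at Hausdorff distance less than $\varepsilon$ from $C_0$, such that*
$$A\cap\operatorname{Int}C\subseteq\operatorname{Cut}^\phi(\mathbf R^n\sim\operatorname{Int}C).$$
*If $\operatorname{Clos}A\subseteq\operatorname{Int}C_0$, one can also require that $A\subseteq\operatorname{Int}C$ and that $\partial C$ is of class $\mathscr C^{1,1}$.*

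The cut locus of $\mathbf R^n\sim\operatorname{Int}C$ is that of $\partial C$. So every bounded subset of $\mathbf R^3$ of zero area, whatever its topology, lies in the cut locus of a convex $\mathscr C^{1,1}$ surface. The class $\mathscr C^{1,1}$ cannot be replaced by $\mathscr C^2$: the closure of the cut locus is then Lebesgue null [CM07], while $A$ may be dense in a ball.

The difficulty is a circularity. One wants to deform the boundary so as to stop the rays that cross $A$, but a deformation changes the set of rays that cross $A$. We resolve this with Schauder's fixed point theorem. The Lipschitz estimate of [KS23] is uniform in $K$, so the normals of the offending rays form a uniformly small set. Minkowski's existence theorem then gives a nearby body whose area measure vanishes near these normals. A fixed point of this procedure has no offending rays. A result of related flavour is Gáspár's recent solution of Laczkovich's problem on Lipschitz surjections [Gas26], which we do not use.

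The remaining theorems give obstructions. A *tube* of radius $\rho$ is the closed $\rho$-neighbourhood of a line. Following [CSV07], a set is *tube-null* if it can be covered by tubes of radii $\rho_i$ with $\sum_i\rho_i^{n-1}$ arbitrarily small. Such sets are Lebesgue null, but there are sets of dimension $n-1$ which are not tube-null [SS15].

**1.4 Theorem.** *For every closed set $K$ the set $\Sigma_2^\phi(K)$, and hence the cut locus, is tube-null.*

The proof also controls the directions of the tubes, which gives information on each individual hypersurface. For $x\notin K\cup\Sigma^\phi(K)$ the nearest point is unique, and we write $\nu_K^\phi(x)=(x-\xi_K^\phi(x))/\delta_K^\phi(x)$ for the direction of the ray through $x$.

**1.5 Theorem.** *Suppose $K$ is closed, $M$ is a $\mathscr C^1$ hypersurface and $E=M\cap\Sigma_2^\phi(K)\sim\Sigma^\phi(K)$.*

*(a) For $\mathscr H^{n-1}$ almost every $x\in E$ the vector $\nu_K^\phi(x)$ is tangent to $M$ at $x$.*

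*(b) If $M$ is of class $\mathscr C^2$, with second fundamental form $\mathrm{II}$, then $\mathrm{II}_x(\nu_K^\phi(x),\nu_K^\phi(x))=0$ for $\mathscr H^{n-1}$ almost every $x\in E$.*

*In particular, if $\mathrm{II}$ is definite, then $\mathscr H^{n-1}(E)=0$.*

Twice differentiability always refers to all $n$ variables, and not only to those along $M$. The closest earlier statement we know is [CFGH02, Theorem 1]. It concerns end points of generators of a Lorentzian horizon in a spacelike hypersurface, where tangency cannot occur.

The last theorem shows that the measure condition in 1.3 is optimal. Let $Q=[0,1]^{n-1}$, and let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing with $\omega(t)/t\to\infty$ as $t\downarrow0$. Let $X_\omega$ be the Banach space obtained as the closure of the smooth functions on $Q$ in the norm
$$\|g\|_\omega=\sup|g|+\sup|\operatorname{grad}g|+\sup_{y\ne z}\frac{|\operatorname{grad}g(y)-\operatorname{grad}g(z)|}{\omega(|y-z|)}.$$
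For $\omega=1$ this is $\mathscr C^1(Q)$. For $\omega(t)=t\log(e+1/t)$ its members are of class $\mathscr C^{1,\alpha}$ for all $\alpha<1$.

**1.6 Theorem** (Universal hypersurfaces). *There is a dense $G_\delta$ set of functions $g\in X_\omega$ whose graph $M$ satisfies*
$$\mathscr H^{n-1}(M\cap\Sigma_2^\phi(K))=0$$
*for every closed set $K$ and every uniformly convex $\mathscr C^2$ norm $\phi$.*

Thus no subset of $M$ of positive measure can be covered even by countably many sets $\Sigma_2^\phi(K)$. The condition on $\omega$ is sharp, since the conclusion fails for every $\mathscr C^{1,1}$ graph.

Theorems 1.3 and 1.6 answer the question in terms of Hausdorff measure. They do not describe all subsets of cut loci. For instance, we do not know whether every purely $(n-1)$-unrectifiable compact set of finite $\mathscr H^{n-1}$ measure lies in one.

### 1.2 Applications

**Universal differentiability sets for nearest point projections.** By analogy with the theory of Lipschitz functions [Pre90], [DM11], call a non-empty set $U$ *universal* if, for every closed $K$ not containing $U$, the map $\xi_K^\phi$ is differentiable at some point of $U\sim K$. By 1.3 and 2.5(c), no set of $\mathscr H^{n-1}$ measure zero is universal. By 1.6, some compact sets of finite $\mathscr H^{n-1}$ measure are universal.

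**The Eikonal equation on spheres.** The function $\delta_K^\phi$ is a viscosity solution of $\phi^*(\operatorname{grad}u)=1$ outside $K$. By 1.1, only countably many spheres with a given centre meet $\Sigma^\phi(K)$ in positive $\mathscr H^{n-1}$ measure. By 1.5, on each of the others the solution is twice differentiable almost everywhere outside $K$. Together with 6.4, this shows that a union of concentric spheres is covered by countably many sets $\Sigma_2^\phi(K)$ if and only if its set of radii is countable.

## 2 Preliminaries

### 2.1 Notation

We mostly follow [Fed69] and [KS23]. The difference of sets is $A\sim B$, the image of $A$ under $f$ is $f[A]$, and $x\bullet y$ and $|x|$ are the Euclidean inner product and norm. Closed Euclidean balls are denoted by $\mathbf B(x,r)$, and closed and open $\phi$-balls by $\mathbf B^\phi(x,r)$ and $\mathbf U^\phi(x,r)$. The two unit spheres are $\mathbf S^{n-1}$ and $\mathbf S^\phi$, and $\phi^*(u)=\max\{u\bullet v:v\in\mathbf S^\phi\}$.

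Lebesgue measure $\mathscr L^n$ and Hausdorff measure $\mathscr H^{n-1}$ are outer measures. A set is *countably $(n-1)$-rectifiable* if it is a countable union of Lipschitz images of bounded subsets of $\mathbf R^{n-1}$, with no exceptional null set. Hypersurfaces are embedded. A *convex body* is a compact convex set with non-empty interior.

When $K$ and $\phi$ are fixed we write $\delta,\xi,\nu,N,r,\Sigma,\Sigma_2$. The letter $\Gamma$ denotes constants that may change from line to line.

### 2.2 Basic concepts

**2.1 Definition.** A norm $\phi$ is *uniformly convex* if $\phi-\kappa|\cdot|$ is convex for some $\kappa>0$. A function $f$ is *pointwise twice differentiable* at $x$ if $f(y)=P(y)+o(|y-x|^2)$ as $y\to x$ for a polynomial $P$ of degree at most two with $P(x)=f(x)$.

**2.2 Remark.** There is $\Delta\ge1$ such that
$$\Delta^{-1}|v-w|^2\le1-\operatorname{grad}\phi(v)\bullet w\le\Delta|v-w|^2\qquad\text{for }v,w\in\mathbf S^\phi.\tag{1}$$
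The upper bound follows from Taylor's formula and compactness. For the lower bound, convexity and homogeneity of $\phi-\kappa|\cdot|$ give
$$1-\operatorname{grad}\phi(v)\bullet w\ge\kappa\Big(|w|-\frac{v\bullet w}{|v|}\Big)=\frac{\kappa|w|}2\Big|\frac w{|w|}-\frac v{|v|}\Big|^2.$$

**2.3 Remark.** A point $x\notin K$ lies in $\operatorname{Cut}^\phi(K)$ if and only if $\mathbf U^\phi(x,\delta(x))$ is maximal among the open $\phi$-balls missing $K$. Indeed, this ball is not maximal exactly when $\delta(y)\ge\delta(x)+\phi(y-x)$ for some $y\ne x$. By strict convexity of $\phi$, this means that the normal ray from any $a\in\xi(x)$ to $x$ continues to $y$.

**2.4 Definition.** The *support function* of a convex body $C$ is $h_C(u)=\max\{x\bullet u:x\in C\}$. Its *area measure* $S_C$ assigns to a Borel set $V\subseteq\mathbf S^{n-1}$ the $\mathscr H^{n-1}$ measure of the set of points of $\partial C$ having an outer unit normal in $V$.

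### 2.3 Auxiliary results

For integers $k\ge2$ put
$$K_{(k)}=\{a+t\eta:(a,\eta)\in N,\ 1/k\le t\le k,\ (1+1/k)t\le r(a,\eta)\}.$$
The union of these sets is the complement of $K\cup\operatorname{Cut}^\phi(K)$. The next lemma collects [KS23, 2.17, 2.35, 2.41, 3.10] and [DKS20, Lemma 5.2].

**2.5 Lemma.** *Suppose $K$ is closed.*

*(a) $\delta$ is locally semiconcave outside $K$. It is differentiable at $x\notin K$ if and only if $\xi(x)$ is a singleton. In that case $\operatorname{grad}\delta(x)=\operatorname{grad}\phi(\nu(x))$, and $a_i\to\xi(x)$ whenever $x_i\to x$ and $a_i\in\xi(x_i)$.*

*(b) If $(a,\eta)\in N$ and $0<t<r(a,\eta)$, then $\xi(a+t\eta)=\{a\}$.*

*(c) $\delta$ is pointwise twice differentiable at $x\notin K$ if and only if the multivalued map $\xi$ is differentiable at $x$. In that case there is a linear map $\mathrm D\nu(x)$ with $\nu(z)=\nu(x)+\mathrm D\nu(x)(z-x)+o(|z-x|)$ for $z$ in the domain of $\nu$.*

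*(d) $N$ is a countably $(n-1)$-rectifiable Borel set, and $r$ is upper semicontinuous.*

*(e) The restrictions of $\xi$ and $\nu$ to $K_{(k)}$ are Lipschitz, with constants depending only on $k$ and $\phi$.*

We also need the solution of Minkowski's problem and its continuous dependence on the data; see [Sch14, Sections 8.1, 8.2, 8.5].

**2.6 Theorem.** *The map $C\mapsto S_C$ is a homeomorphism between the following spaces: the convex bodies with a given centroid, with the Hausdorff metric; and the finite Borel measures $\mu$ on $\mathbf S^{n-1}$ which satisfy $\int u\,\mathrm d\mu(u)=0$ and are not concentrated on a great subsphere, with the weak topology.*

## 3 Null sets in cut loci

In this section we prove Theorem 1.3. Until its proof, $C_0$ is a convex body with smooth boundary of positive curvature. Thus $\mu=S_{C_0}$ has a bounded density with respect to $\mathscr H^{n-1}$ on $\mathbf S^{n-1}$. We assume that $C_0$ contains a Euclidean ball of radius $2\varepsilon$, and let $\mathcal X$ be the set of compact convex sets at Hausdorff distance at most $\varepsilon$ from $C_0$. Its members are convex bodies. Through support functions, $\mathcal X$ is a compact convex subset of the Banach space of continuous functions on $\mathbf S^{n-1}$.

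**3.1 Lemma.** *There are $\beta>0$ and a continuous map*
$$\Phi:\Big\{f\in L^1(\mu):0\le f\le1,\ \int f\,\mathrm d\mu\le\beta\Big\}\to\mathcal X$$
*such that $S_{\Phi(f)}\le2(1-f)\mu$.*

*Proof.* The matrix $\int u\otimes u\,\mathrm d\mu(u)$ is positive definite. So, if $\beta$ is small, the vector
$$v_f=\Big(\int(1-f(u))\,u\otimes u\,\mathrm d\mu(u)\Big)^{-1}\int f(u)\,u\,\mathrm d\mu(u)$$
is well defined, depends continuously on $f$, and satisfies $|v_f|\le1/2$. Let $\mu_f$ have density $(1-f(u))(1+v_f\bullet u)$ with respect to $\mu$. Since $\int u\,\mathrm d\mu=0$, the choice of $v_f$ gives $\int u\,\mathrm d\mu_f=0$. The measure $\mu_f$ is non-zero and absolutely continuous, so it is not concentrated on a great subsphere.

Let $\Phi(f)$ be the body with area measure $\mu_f$ and the same centroid as $C_0$. By 2.6, $\Phi$ is continuous and $\Phi(0)=C_0$. Its values therefore lie in $\mathcal X$ after we decrease $\beta$. ∎

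The next lemma uses the partition of unity argument familiar from fixed point theory [Bro68].

**3.2 Lemma.** *Suppose $W$ assigns to each $C\in\mathcal X$ a subset of $\mathbf S^{n-1}$, the set $\{(C,u):u\in W(C)\}$ is closed, and $\mu(W(C))<\alpha$ for all $C$. Then there is a continuous map $f:\mathcal X\to L^1(\mu)$ such that, for every $C$,*
$$0\le f(C)\le1,\qquad\int f(C)\,\mathrm d\mu<\alpha,\qquad f(C)=1\text{ on a neighbourhood of }W(C).$$

*Proof.* For $D\in\mathcal X$ choose an open set $V_D\supseteq W(D)$ with $\mu(V_D)<\alpha$. Since the graph of $W$ is closed and the sphere is compact, $O_D=\{C:W(C)\subseteq V_D\}$ is an open neighbourhood of $D$. Take a finite subcover $O_{D_1},\dots,O_{D_l}$ of $\mathcal X$ and a subordinate continuous partition of unity $\theta_1,\dots,\theta_l$. Put
$$f(C)=\sum_j\theta_j(C)\,\mathbf 1_{V_{D_j}}.$$
The first two properties are clear. The function $f(C)$ equals $1$ on the intersection of those $V_{D_j}$ for which $\theta_j(C)>0$, and each of these contains $W(C)$. ∎

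For $C\in\mathcal X$ write $K^C=\mathbf R^n\sim\operatorname{Int}C$, and denote the maps associated with $K^C$ by $\delta_C,\xi_C,\nu_C$. The ball $\mathbf B^\phi(x,t)$ lies in $C$ exactly when $x\bullet u+t\phi^*(u)\le h_C(u)$ for all $u$. Hence
$$\delta_C(x)=\max\Big\{0,\ \min_{u\in\mathbf S^{n-1}}\frac{h_C(u)-x\bullet u}{\phi^*(u)}\Big\}.\tag{2}$$
On the domain of $\nu_C$ define
$$u_C(x)=-\frac{\operatorname{grad}\phi(\nu_C(x))}{|\operatorname{grad}\phi(\nu_C(x))|}.$$
For $k\ge2$ and a closed Euclidean ball $B$ put $W_{k,B}(C)=u_C[B\cap K^C_{(k)}]$.

**3.3 Lemma.** *(a) $W_{k,B}(C)$ lies in the support of $S_C$.*

*(b) The set $\{(C,u):u\in W_{k,B}(C)\}$ is closed.*

*(c) $\mu(W_{k,B}(C))<\Gamma_k(\operatorname{diam}B)^{n-1}$, where $\Gamma_k$ is independent of $B$ and $C$.*

*Proof.* Let $x\in K^C_{(k)}$ and $a=\xi_C(x)\in\partial C$. The ball $\mathbf B^\phi(x,\delta_C(x))$ lies in $C$, and its only outer unit normal at $a$ is $u_C(x)$. So $u_C(x)$ is the only outer unit normal of $C$ at $a$. Limits of outer normals are outer normals. Hence, for any open $V\ni u_C(x)$, all outer unit normals at points of $\partial C$ near $a$ lie in $V$. This gives $S_C(V)>0$ and proves (a).

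For (b), suppose $C_i\to C$, $x_i\in B\cap K^{C_i}_{(k)}$ and $u_{C_i}(x_i)\to u$. Passing to a subsequence, assume $x_i\to x\in B$ and $\xi_{C_i}(x_i)\to a$. By (2), $\delta_{C_i}\to\delta_C$ uniformly. Therefore
$$\delta_C(a)=0,\qquad\phi(x-a)=\delta_C(x)\in[1/k,k],\qquad\delta_C\big(a+(1+\tfrac1k)(x-a)\big)=(1+\tfrac1k)\delta_C(x).$$
Thus $x\in K^C_{(k)}$, $a=\xi_C(x)$ and $u=u_C(x)$.

By 2.5(e), $u_C$ is Lipschitz on $K^C_{(k)}$ with a constant independent of $C$. Since $\mu$ has bounded density, (c) follows. ∎

*Proof of Theorem 1.3.* Smooth bodies of positive curvature are dense among convex bodies. After perturbing $C_0$ and decreasing $\varepsilon$, it suffices for the first assertion to find $C$ in the space $\mathcal X$ above.

Take $\beta$ and $\Phi$ from 3.1. For each $k\ge2$ cover $A$ by closed balls $B_{k,1},B_{k,2},\dots$ of positive radii such that
$$\sum_i\alpha_{k,i}\le2^{-k}\beta,\qquad\text{where }\alpha_{k,i}=\Gamma_k(\operatorname{diam}B_{k,i})^{n-1}.$$
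By 3.3 we can apply 3.2 to $W_{k,B_{k,i}}$ and $\alpha_{k,i}$, obtaining maps $f_{k,i}$. Define
$$f(C)=\min\Big\{1,\sum_{k,i}f_{k,i}(C)\Big\}.$$
The series converges in $L^1(\mu)$ uniformly in $C$. So $f$ maps $\mathcal X$ continuously into the domain of $\Phi$. Schauder's theorem yields $C\in\mathcal X$ with $C=\Phi(f(C))$.

Suppose $x\in A\cap\operatorname{Int}C$ does not lie in $\operatorname{Cut}^\phi(K^C)$. Then $x\in K^C_{(k)}\cap B_{k,i}$ for some $k$ and $i$, so $u_C(x)\in W_{k,B_{k,i}}(C)$. Hence $f(C)=1$ on a neighbourhood of $u_C(x)$. By 3.1, $S_C$ vanishes on that neighbourhood, contrary to 3.3(a). This proves the first assertion.

Now assume $\operatorname{Clos}A\subseteq\operatorname{Int}C_0$. If $\varepsilon$ is small, the body just found satisfies $\operatorname{Clos}A\subseteq\operatorname{Int}C$. For small $t>0$ we have $\delta_C>t$ on $A$, and we put
$$D_t=\{x:\delta_C(x)\ge t\},\qquad C_t=D_t+\mathbf B^\phi(0,t).$$
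These are convex bodies with $D_t\subseteq C_t\subseteq C$, and $C_t\to C$ as $t\downarrow0$. The reach of the convex set $D_t$ is infinite. By 2.5(a) and (e), its distance function has a locally Lipschitz non-vanishing gradient outside $D_t$. The level set $\partial C_t$ is therefore of class $\mathscr C^{1,1}$.

For $x\in A$ we have $\mathbf B^\phi(x,\delta_C(x)-t)\subseteq D_t$, and so $\mathbf B^\phi(x,\delta_C(x))\subseteq C_t$. This ball is maximal in $C$, hence also in $C_t$. By 2.3, $x$ lies in the cut locus of $\mathbf R^n\sim\operatorname{Int}C_t$. ∎

## 4 Coverings by tubes

**4.1 Definition.** For $V\subseteq\mathbf S^\phi$ and $E\subseteq\mathbf R^n$, let $\mathscr T_V(E)$ be the infimum of $\sum_i\rho_i^{n-1}$ over all countable covers of $E$ by tubes of radii $\rho_i$ whose axes have directions in $V$. This is an outer measure.

The following lemma says that neighbouring rays focus at an end point which has only one nearest point.

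**4.2 Lemma.** *Suppose*
$$(a,\eta)\in N,\qquad0<s<t=r(a,\eta)<\infty,\qquad a+s\eta\notin\Sigma_2,\qquad a+t\eta\notin\Sigma.$$
*Then there is a linear hyperplane $H$ containing $\eta$ such that*
$$\operatorname{dist}\big((b+t\zeta)-(a+t\eta),H\big)=o\big(|(b,\zeta)-(a,\eta)|\big)$$
*as $(b,\zeta)\to(a,\eta)$ in $N\cap\{r>s\}$.*

*Proof.* Put $x=a+s\eta$ and $L=\mathbf I+(t-s)\mathrm D\nu(x)$. Since $\nu$ is constant along the ray, $L\eta=\eta$. We claim that $L$ is singular.

For $\tau>t$ close to $t$ define
$$y_\tau=a+\tau\eta,\qquad d_\tau=\delta(y_\tau),\qquad b_\tau\in\xi(y_\tau),\qquad\zeta_\tau=\frac{y_\tau-b_\tau}{d_\tau},\qquad x_\tau=b_\tau+s\zeta_\tau.$$
Then $s<d_\tau<\tau$, $\delta(x_\tau)=s$ and $\nu(x_\tau)=\zeta_\tau$. As $\tau\downarrow t$ we have $d_\tau\to t$, and $b_\tau\to a$ by 2.5(a). Hence $x_\tau\to x$. Moreover $x_\tau\ne x$, since equality would give $\zeta_\tau=\eta$, $b_\tau=a$ and $d_\tau=\tau$.

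Let $w$ be a limit of $(x_\tau-x)/|x_\tau-x|$ along a sequence. Since $\delta(x_\tau)=\delta(x)$, we have $\operatorname{grad}\delta(x)\bullet w=0$, whereas $\operatorname{grad}\delta(x)\bullet\eta=1$. So $w$ and $\eta$ are linearly independent. The two expressions $y_\tau=x_\tau+(d_\tau-s)\zeta_\tau=x+(\tau-s)\eta$ give
$$x_\tau-x+(d_\tau-s)\big(\nu(x_\tau)-\nu(x)\big)=(\tau-d_\tau)\eta.$$
Dividing by $|x_\tau-x|$ and using 2.5(c), we obtain $Lw\in\mathbf R\eta$. This proves the claim.

Choose a hyperplane $H$ containing the image of $L$. If $r(b,\zeta)>s$ and $z=b+s\zeta$, then $\nu(z)=\zeta$ and
$$(b+t\zeta)-(a+t\eta)=z-x+(t-s)\big(\nu(z)-\nu(x)\big)=L(z-x)+o(|z-x|).\qquad∎$$

**4.3 Theorem.** *For every $V\subseteq\mathbf S^\phi$,*
$$\mathscr T_V\big(\{x\in\Sigma_2\sim\Sigma:\nu(x)\in V\}\big)=0.$$

*Proof.* Let $Z$ be the set of $(a,\eta)\in N$ such that $\eta\in V$ and $a+t\eta\in\Sigma_2$ for some $0<t<r(a,\eta)$. By 1.2, $\mathscr H^{n-1}(Z)=0$. If a non-empty set $P\subseteq Z$ has diameter at most $d$, then $\{a+t\eta:(a,\eta)\in P,\ 0\le t\le R\}$ lies in a tube of radius $(1+R)d$ with direction in $V$. Hence $\mathscr T_V$ vanishes on $\{a+t\eta:(a,\eta)\in Z,\ t\ge0\}$.

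Write $e(a,\eta)=a+r(a,\eta)\eta$ where $r$ is finite. The remaining points lie in $e[G]$, where
$$G=\{(a,\eta)\in N\sim Z:\eta\in V,\ r(a,\eta)<\infty,\ e(a,\eta)\notin\Sigma\}.$$
By 2.5(d) it suffices to prove $\mathscr T_V(e[G\cap E])=0$ for Borel sets $E\subseteq N$ such that $\mathscr H^{n-1}(E)<\infty$ and $0<s<r\le R$ on $E$. Below, $\Gamma$ depends only on $n$ and $R$.

Fix $0<\varepsilon<1$ and split $E$ into the Borel sets $E_j=E\cap\{j\varepsilon\le r<(j+1)\varepsilon\}$. Let $p=(a,\eta)\in G\cap E_j$ and $t=r(p)$, and take $H$ from 4.2. For $q=(b,\zeta)\in E_j\cap\mathbf B(p,\rho)$,
$$e(q)-e(p)=\big((b+t\zeta)-(a+t\eta)\big)+(r(q)-t)(\zeta-\eta)+(r(q)-t)\eta.$$
The first term has length at most $(1+R)\rho$. There is $\rho_p>0$ such that, for $\rho\le\rho_p$, its distance from $H$ is at most $\varepsilon\rho$. The second term has length at most $\varepsilon\rho$.

So the orthogonal projection of $e(q)-e(p)$ onto $\eta^\perp$ lies within $2\varepsilon\rho$ of a ball of radius $(1+R)\rho$ in the $(n-2)$-dimensional space $H\cap\eta^\perp$. The points $e(q)$ are therefore covered by $\Gamma\varepsilon^{2-n}$ tubes of direction $\eta$ and radius $3\varepsilon\rho$. This gives
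$$\mathscr T_V\big(e[E_j\cap\mathbf B(p,\rho)]\big)\le\Gamma\varepsilon\rho^{n-1}\qquad\text{for }0<\rho\le\rho_p.\tag{3}$$

Put $F_0=\varnothing$ and $F_i=E_j\cap\operatorname{Clos}\{p\in G\cap E_j:\rho_p\ge1/i\}$. These Borel sets increase and cover $G\cap E_j$. A non-empty subset of $F_i$ of diameter at most $d$, where $0<d\le1/(2i)$, lies in a ball $\mathbf B(p,2d)$ to which (3) applies. By the definition of Hausdorff measure,
$$\mathscr T_V\big(e[F_i\sim F_{i-1}]\big)\le\Gamma\varepsilon\,\mathscr H^{n-1}(F_i\sim F_{i-1}).$$
Summing over $i$ and $j$ yields $\mathscr T_V(e[G\cap E])\le\Gamma\varepsilon\,\mathscr H^{n-1}(E)$. Let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 1.4.* By 4.3 with $V=\mathbf S^\phi$, the set $\Sigma_2\sim\Sigma$ is tube-null. Sets of $\mathscr H^{n-1}$ measure zero are clearly tube-null. By 1.1 it remains to recall why a compact subset of a $\mathscr C^2$ hypersurface is tube-null (see [CSV07]). It is covered by $\Gamma\rho^{1-n}$ balls of radius $\rho$. In each ball it lies within $\Gamma\rho^2$ of a hyperplane, so there it is covered by $\Gamma\rho^{2-n}$ tubes of radius $\Gamma\rho^2$. The resulting sum is at most $\Gamma\rho$. ∎

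**4.4 Remark.** Semiconcavity alone does not imply 1.4 or 1.6, as the following observation shows; we do not claim it as new. Let $A$ be a Lebesgue null subset of an open ball. Choose open sets $U_j\supseteq A$ with $\sum_j\mathscr L^n(U_j)<\infty$, and put $f=\sum_j\mathbf 1_{U_j}$. There is a convex function $u$ on the ball with Monge–Ampère measure $f\mathscr L^n$; see [Gut01, Section 1.6]. If $u$ were pointwise twice differentiable at $x\in A$, its subgradients on $\mathbf B(x,\rho)$ would lie in a ball of radius $O(\rho)$. Then $\int_{\mathbf B(x,\rho)}f=O(\rho^n)$, which is impossible because $f(y)\to\infty$ as $y\to x$.

## 5 Twice differentiability on hypersurfaces

Theorem 4.3 deals with rays transversal to a hypersurface. Tangent rays are handled by the following lemma.

**5.1 Lemma.** *Suppose $I$ is a compact interval, $\gamma:I\to\mathbf R^n\sim K$ is of class $\mathscr C^{1,1}$, $\phi(\gamma')=1$, and*
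$$J=\{t\in I:\gamma(t)\notin\Sigma,\ \gamma'(t)=\nu(\gamma(t))\}.$$
*Then $\gamma''=0$ almost everywhere on $J$.*

*Proof.* The set $J$ is Borel by 2.5(a). Put $h(t)=t-\delta(\gamma(t))$. We first show that there are $\Gamma$ and $d_0>0$ with
$$h(t)-h(t-d)\le\Gamma d^3\qquad\text{for }t\in J,\ t-d\in I,\ 0<d\le d_0.\tag{4}$$
Let $x=\gamma(t)$ and $v=\gamma'(t)$. Then $\xi(x)=x-\delta(x)v$, so
$$\gamma(t-d)-\xi(x)=(\delta(x)-d)v+z,\qquad z=\int_{t-d}^t(v-\gamma').$$
Here $|z|\le\Gamma d^2$, and (1) gives $\operatorname{grad}\phi(v)\bullet z\le\Gamma d^3$. Since $\delta\circ\gamma$ has a positive lower bound, Taylor's formula yields, for small $d$,
$$\delta(\gamma(t-d))\le\phi\big((\delta(x)-d)v+z\big)\le\delta(x)-d+\Gamma d^3.$$
This is (4).

Let $t\in J$ be an interior point of $I$ which is a density point of $J$ and at which $\gamma''$ exists. Given a positive integer $k$, for all small $d$ there are points $t-d=s_0<s_1<\dots<s_k=t$ with $s_i\in J$ and $s_i-s_{i-1}\le2d/k$ for $i\ge1$. Summing (4) gives $h(t)-h(t-d)\le8\Gamma d^3/k^2$. Hence
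$$\limsup_{d\downarrow0}d^{-3}\big(h(t)-h(t-d)\big)\le0.$$

On the other hand, let $v_d\in\mathbf S^\phi$ be the direction of $\gamma(t)-\gamma(t-d)$. Since $\delta$ is $1$-Lipschitz with respect to $\phi$, (1) gives
$$h(t)-h(t-d)\ge d-\phi\big(\gamma(t)-\gamma(t-d)\big)=\int_{t-d}^t\big(1-\operatorname{grad}\phi(v_d)\bullet\gamma'\big)\ge\frac1\Delta\int_{t-d}^t|\gamma'-v_d|^2.$$
The last integral does not increase if $v_d$ is replaced by the mean of $\gamma'$ over the interval. It is therefore at least $(|\gamma''(t)|^2/12+o(1))d^3$. Thus $\gamma''(t)=0$. ∎

*Proof of Theorem 1.5.* (a) Suppose $x_0\in M$ and $\eta_0\in\mathbf S^\phi\sim\operatorname{Tan}(M,x_0)$. There are open neighbourhoods $M'$ of $x_0$ in $M$ and $V$ of $\eta_0$ in $\mathbf S^\phi$, and $c>0$, such that
$$\operatorname{dist}(x-y,\mathbf R\eta)\ge c|x-y|\qquad\text{for }x,y\in M',\ \eta\in V.$$
A tube of radius $\rho$ with direction in $V$ then meets $M'$ in a set of diameter at most $2\rho/c$. By 4.3, the set $\{x\in E\cap M':\nu(x)\in V\}$ has $\mathscr H^{n-1}$ measure zero. Countably many of the sets $M'\times V$ cover all transversal pairs $(x_0,\eta_0)$, and (a) follows.

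(b) Let $F:O\to M\sim K$ be a $\mathscr C^2$ parametrisation of an open piece of $M$, where $O\subseteq\mathbf R^{n-1}$. Let $T$ be the Borel set of $y\in O$ such that, at $x=F(y)$,
$$x\notin\Sigma,\qquad\nu(x)\in\operatorname{Tan}(M,x),\qquad\mathrm{II}_x(\nu(x),\nu(x))\ne0.$$
By (a) it suffices to prove $\mathscr L^{n-1}(T)=0$. Suppose not. Define $X:T\to\mathbf R^{n-1}\sim\{0\}$ by $\mathrm DF(y)X(y)=\nu(F(y))$.

Put $q(y,w)=\frac12\phi(\mathrm DF(y)w)^2$. The Hessian of $\phi^2$ is positive definite away from the origin. So $(y,w)\mapsto(y,\operatorname{grad}_wq(y,w))$ is a $\mathscr C^1$ diffeomorphism of $O\times(\mathbf R^{n-1}\sim\{0\})$ onto an open set. By 2.5(a),
$$\operatorname{grad}_wq(y,X(y))=\operatorname{grad}(\delta\circ F)(y)\qquad\text{for }y\in T.$$
Thus $X(y)$ is a $\mathscr C^1$ function of $y$ and $\operatorname{grad}(\delta\circ F)(y)$. The function $\delta\circ F$ is locally semiconcave, so by Alexandrov's theorem its gradient is differentiable, relative to its domain, almost everywhere. It follows that $X$ is Lipschitz on a bounded subset of $T$ of positive measure; see [Fed69, 3.1.8]. Extend this restriction to a bounded Lipschitz vector field $Y$ on $\mathbf R^{n-1}$. The Borel set $T'=T\cap\{X=Y\}$ has positive measure.

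The flow maps $\psi_t$ of $Y$ are bi-Lipschitz, so
$$\int\mathscr L^1\{t\in[0,1]:\psi_t(y)\in T'\}\,\mathrm dy=\int_0^1\mathscr L^{n-1}(\psi_{-t}[T'])\,\mathrm dt>0.$$
Hence some integral curve $c$ of $Y$ spends positive time in $T'$. Restrict it to a compact interval on which this remains true, $c$ stays in $O$, and $c'\ne0$. Parametrising $F\circ c$ by $\phi$-arclength gives a $\mathscr C^{1,1}$ curve $\gamma$ in $M\sim K$. On a set of parameters of positive measure, $\gamma'=\nu\circ\gamma$ and $\mathrm{II}(\gamma',\gamma')\ne0$. But $\mathrm{II}(\gamma',\gamma')$ is the normal component of $\gamma''$ wherever the latter exists. This contradicts 5.1. ∎

**5.2 Remark.** The curvature assumption in the last assertion of 1.5 cannot be dropped. For the Euclidean norm and $K=\{x:x_1\le0,\ x_2=0\}$ we have $\Sigma=\varnothing$ and $\Sigma_2=\{x:x_1=0,\ x_2\ne0\}$.

## 6 Universal hypersurfaces

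In view of 1.5(a), we look for a graph which every countably $(n-1)$-rectifiable family of lines touches only in a null set. Put $m=n-1$. We describe the non-vertical line $\{(p+tv,c+ts):t\in\mathbf R\}$ by the quadruple
$$\ell=(p,v,c,s)\in\mathbf L=\mathbf R^m\times\mathbf S^{m-1}\times\mathbf R\times\mathbf R.$$

**6.1 Definition.** For $g\in X_\omega$, $\ell\in\mathbf L$ and $\rho>0$, let $T(g,\ell,\rho)$ be the set of points $y=p+tv+w\in Q$, with $w\bullet v=0$, such that
$$|w|\le\rho,\qquad|g(y)-c-ts|\le\rho,\qquad|\operatorname{grad}g(y)\bullet v-s|\le\rho.$$
For $0<\varepsilon<1$, let $\mathcal P(\varepsilon)$ be the set of $g\in X_\omega$ for which there are $0<\rho<1$ and a Borel set $G\subseteq Q$ with
$$\mathscr L^m(Q\sim G)<\varepsilon\qquad\text{and}\qquad\mathscr L^m(G\cap T(g,\ell,\rho))\le\varepsilon\rho^m\quad\text{for all }\ell\in\mathbf L.$$

**6.2 Lemma.** *The interior of $\mathcal P(\varepsilon)$ is dense in $X_\omega$.*

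*Proof.* Choose a closed cube $P\subseteq(0,1)^m$ of measure greater than $1-\varepsilon/2$, and a smooth $\mathbf Z^m$-periodic function $\Psi$ with $\mathrm D^2\Psi=\mathbf I$ on $P$. Below, $\Gamma$ depends only on $m$ and $\Psi$. For $\Lambda\ge1$ and $\lambda$ the reciprocal of an integer greater than $1$, put
$$\Psi_{\Lambda,\lambda}(y)=\Lambda\lambda^2\Psi(y/\lambda).$$
Call the cubes $\lambda(z+P)\subseteq Q$, $z\in\mathbf Z^m$, the *$\lambda$-cells*. Their union has measure greater than $1-\varepsilon/2$, and $\mathrm D^2\Psi_{\Lambda,\lambda}=\Lambda\mathbf I$ on it. The gradients of $\Psi_{\Lambda,\lambda}$ at $y$ and $z$ differ by at most $\Gamma\Lambda\min\{|y-z|,\lambda\}$. Hence, for fixed $\Lambda$,
$$\|\Psi_{\Lambda,\lambda}\|_\omega\le\Gamma\Lambda\Big(\lambda+\sup_{0<t\le\lambda}\frac t{\omega(t)}\Big)\to0\qquad\text{as }\lambda\to0.\tag{5}$$

Let $g_0$ be smooth. By (5), there is a function $g_1=g_0+\Psi_{\Lambda_1,\lambda_1}$, as close to $g_0$ as we wish, with $\mathrm D^2g_1\ge\mathbf I$ on the $\lambda_1$-cells. With $\Lambda$ and $\lambda$ to be chosen, put
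$$g_2=g_1+\Psi_{\Lambda,\lambda},\qquad\rho=\lambda^2.$$
Call the intersection of a $\lambda_1$-cell with a $\lambda$-cell a *piece*, and let $G$ be the union of the pieces. Then $\mathscr L^m(Q\sim G)<\varepsilon$. Each piece is convex, and $\mathrm D^2g_2\ge\Lambda\mathbf I$ on it.

Fix $\ell\in\mathbf L$ and $w\perp v$. Write $y(t)=p+tv+w$ and
$$J=\{t:y(t)\in G\cap T(g_2,\ell,2\rho)\},\qquad f(t)=g_1(y(t))-c-ts.$$
On $J$ we have $|f|\le\theta$, where $\theta=(2+\sup|\Psi|)\Lambda\lambda^2$. On the interval where $y(t)$ lies in a given $\lambda_1$-cell we have $f''\ge1$. There the set $\{|f|\le\theta\}$ consists of at most two intervals, each of length at most $4\sqrt\theta\le\Gamma\sqrt\Lambda\,\lambda$.

Consequently $y[J]$ meets at most $\Gamma\lambda_1^{-m}\sqrt\Lambda$ pieces. In each piece, the condition $|\operatorname{grad}g_2(y(t))\bullet v-s|\le2\rho$ confines $t$ to an interval of length at most $4\rho/\Lambda$. So $\mathscr L^1(J)\le\Gamma\lambda_1^{-m}\Lambda^{-1/2}\rho$. Integrating over $|w|\le2\rho$ gives
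$$\mathscr L^m\big(G\cap T(g_2,\ell,2\rho)\big)\le\Gamma\lambda_1^{-m}\Lambda^{-1/2}\rho^m.$$

Choose $\Lambda$ so that $\Gamma\lambda_1^{-m}\Lambda^{-1/2}\le\varepsilon$. Then use (5) to choose $\lambda$ so that $g_2$ is as close to $g_1$ as we wish. If $\|g-g_2\|_\omega<\rho$, then $T(g,\ell,\rho)\subseteq T(g_2,\ell,2\rho)$ for all $\ell$, and so $g\in\mathcal P(\varepsilon)$. ∎

**6.3 Lemma.** *Suppose $g\in\mathcal P(1/k)$ for all $k\ge2$, $M$ is the graph of $g$ over $\operatorname{Int}Q$, and $\mathcal N\subseteq\mathbf R^n\times(\mathbf R^n\sim\{0\})$ is countably $(n-1)$-rectifiable. Then*
$$\mathscr H^{n-1}\big(\{x\in M:x\in a+\mathbf R\eta\text{ and }\eta\in\operatorname{Tan}(M,x)\text{ for some }(a,\eta)\in\mathcal N\}\big)=0.$$

*Proof.* Write $a=(a',a_n)$ and $\eta=(\eta',\eta_n)$. Non-zero tangent vectors of $M$ have $\eta'\ne0$, and on that set the map
$$(a,\eta)\mapsto(a',\eta'/|\eta'|,a_n,\eta_n/|\eta'|)\in\mathbf L$$
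is locally Lipschitz. So it suffices to consider a Lipschitz image $\mathcal F\subseteq\mathbf L$ of a bounded subset of $\mathbf R^m$. We must show that $\mathscr L^m(Y)=0$, where $Y$ is the set of $y$ such that some line in $\mathcal F$ is tangent to $M$ at $(y,g(y))$. Below, $\Gamma$ depends only on $\mathcal F$ and $g$.

Suppose $\tilde\ell=(\tilde p,\tilde v,\tilde c,\tilde s)\in\mathcal F$ is tangent at $(y,g(y))$. Then, for some $|\tilde t|\le\Gamma$,
$$y=\tilde p+\tilde t\tilde v,\qquad g(y)=\tilde c+\tilde t\tilde s,\qquad\operatorname{grad}g(y)\bullet\tilde v=\tilde s.$$
Let $\ell\in\mathcal F$ satisfy $|\ell-\tilde\ell|\le d$, and write $y=p+tv+w$ with $w\perp v$. Then $|w|+|t-\tilde t|\le\Gamma d$, and it follows that $y\in T(g,\ell,\Gamma d)$.

For $0<d<1$ the set $\mathcal F$ has a $d$-net of at most $\Gamma d^{-m}$ points. Hence, for every $0<\rho<1$, the set $Y$ is covered by at most $\Gamma\rho^{-m}$ sets $T(g,\ell,\rho)$. Taking $\rho$ and $G$ from the definition of $\mathcal P(1/k)$, we get $\mathscr L^m(Y)\le(1+\Gamma)/k$. Let $k\to\infty$. ∎

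*Proof of Theorem 1.6.* By 6.2 and Baire's theorem, $\bigcap_{k\ge2}\operatorname{Int}\mathcal P(1/k)$ is a dense $G_\delta$ subset of $X_\omega$. It does not depend on $K$ or $\phi$. Let $g$ belong to it. The graph over $\partial Q$ is $\mathscr H^{n-1}$ null, so we may let $M$ be the graph over $\operatorname{Int}Q$.

By 1.5(a), at almost every $x\in M\cap\Sigma_2\sim\Sigma$ the line $\xi(x)+\mathbf R\nu(x)$ is tangent to $M$, and $(\xi(x),\nu(x))\in N$. By 2.5(d) and 6.3, this set has $\mathscr H^{n-1}$ measure zero.

By 1.1, it remains to show that $\mathscr H^{n-1}(M\cap S)=0$ for every $\mathscr C^2$ hypersurface $S$. Working locally, we may assume that $S$ carries a nowhere vanishing $\mathscr C^1$ tangent field $\eta$. Near a point where the tangent spaces of $M$ and $S$ differ, $M\cap S$ is a manifold of dimension $n-2$. So $\eta(x)\in\operatorname{Tan}(M,x)$ for $\mathscr H^{n-1}$ almost every $x\in M\cap S$. Now apply 6.3 with $\mathcal N=\{(a,\eta(a)):a\in S\}$. ∎

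**6.4 Remark.** The graph $M$ of any $\mathscr C^{1,1}$ function on $Q$ lies in $\Sigma^\phi(K)$ for some compact set $K$. For $x\in M$, let $\eta(x)\in\mathbf S^\phi$ be the point at which $\operatorname{grad}\phi$ is an upward normal of $M$ at $x$. By (1), each of the balls $\mathbf U^\phi(x\pm t\eta(x),t)$ lies in an open Euclidean ball of radius $\Gamma t$ tangent to $M$ at $x$. For small $t$ all these balls miss $M$. If $K=\{x\pm t\eta(x):x\in M\}$, then every $x\in M$ has the two nearest points $x\pm t\eta(x)$.
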